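# Near-Optimal Reductions in Network Revenue Management with Time-Window Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Compact linear programs, called reductions, bound the maximum expected revenue of a network with multi-mode products. We ask for which product designs they can be strengthened until they are arbitrarily close to the dynamic program. We consider a service with a fixed number of legs that departs repeatedly. Requests are independent over time, specify a time window, and must be assigned to one departure on acceptance. Fares do not depend on the chosen departure. Suppose that the windows form at most two nested families, or have a bounded number of lengths, or more generally define a sparse graph that separates well. For every ε > 0, we show that valid inequalities on a constant number of departures give an upper bound of which a polynomial-time policy earns the fraction 1 − ε. The constant is very large, but it does not depend on the number of departures, the horizon, the capacities, the fares, or the arrival probabilities. With three nested families, no approximation scheme exists unless P = NP, even for one leg, unit capacities, and a single fare.

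*Key words:* network revenue management, multiple operational modes, time windows, approximation scheme, hardness of approximation

## 1. Introduction and Literature Review

A carrier that sells limited capacity over time must decide which requests to accept. If a request can be served in several ways, it must also select one of these operational modes. The resulting dynamic program has exponentially many states. Much research therefore seeks tractable upper bounds and policies that come close to them.

Adelman (2007) obtained such a bound from an affine approximate linear program (ALP). For single-mode products, this program has an equivalent compact form, its reduction (Tong and Topaloglu, 2014; Vossen and Zhang, 2015). Laumer and Barz (2023) study reductions built on subnetworks.

Sayah (n.d.) extends the affine ALP and its reduction to multi-mode products, motivated by freight customers who accept any departure within a time window. He shows that the reduction can be weaker than the ALP, narrows the gap with valid inequalities, and asks about the effect of further product designs. We take up this question with a stronger target than the ALP, namely the dynamic program itself.

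Existing guarantees do not reach this target when capacities are small. Ma *et al.* (2020) earn the fraction 1/(1+L) of the optimal revenue if a product uses at most L resources; see Zhu and Topaloglu (2024) for flexible products. With one resource per mode, the problem is online Bayesian matching. Papadimitriou *et al.* (2021) prove that its optimal value is PSPACE-hard to approximate within some constant. Braverman *et al.* (2025) extend this to equal rewards and give a 0.678-approximation. Teng and Yang (2026) prove NP-hardness of approximation for identically distributed arrivals. These hardness results do not restrict mode sets to intervals. Feng *et al.* (2026) study intervals, but under adversarial arrivals. Cetin *et al.* (2025) allow correlated demand and obtain errors proportional to the horizon.

The closest positive result is the approximation scheme of Anari *et al.* (2019) for online selection under laminar capacity constraints of bounded depth. Their model has no choice of mode. From them we take the idea of solving small subproblems exactly and treating large ones in expectation.

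We make two contributions for a repeated service with a fixed number of legs, independent demand, and mode-independent fares.

First, we associate a graph with the windows. If this graph is separable in the sense of Definition 1, a strengthened reduction of polynomial size is arbitrarily accurate and yields a near-optimal policy (Theorem 1). This covers two nested families of any depth, such as calendar weeks together with calendar months and quarters. It also covers sliding windows with a bounded number of lengths. The windows may be arbitrarily long, and capacities may equal one.

Second, three nested families rule out an approximation scheme unless P = NP (Theorem 2). The threshold between two and three is therefore exact. We are not aware of earlier results of either kind for time windows.

The policy rests on one observation. Departures deep inside a window are interchangeable, so they can be supplied from a common stock. Only departures near the two ends of a window need coordinated control.

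Section 2 states the model and Section 3 the bounds. Section 4 introduces separable designs. Section 5 constructs the policy, Section 6 proves hardness, and Section 7 concludes. The appendix proves an auxiliary result on graphs.

## 2. Problem Formulation

A company operates departures $\mathcal I=\{1,\dots,m\}$, numbered chronologically. Each departure consists of the same $L$ legs. Leg $\ell$ of departure $i$ is a resource with integer capacity $c_{i\ell}\ge1$.

Product $j$ has a nonempty bundle of legs $b_j$, a window $W_j=\{l_j,\dots,r_j\}\subseteq\mathcal I$, and a fare $f_j\ge0$. It has one mode for each $i\in W_j$, which consumes one unit of every leg in $b_j$ on departure $i$. We call $(j,i)$ a *combination* and write $a_{ji}$ for its consumption vector. Single-mode products have $l_j=r_j$.

In each period $t=1,\dots,\tau$, at most one request arrives. It is for product $j$ with probability $p_{jt}$, independently of other periods. The company immediately rejects it or assigns it irrevocably to a feasible mode. The maximum expected revenue is $V^{\mathrm{DP}}$. All data are rational and listed explicitly.

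A family of windows is *nested* if any two of its members are disjoint or one contains the other. Windows of one departure can be added to any nested family.

## 3. Subnetwork Bounds

Let $q_{jit}\ge0$ be the probability of assigning a request for $j$ to departure $i$, given that it arrives in period $t$. In our model, Sayah's reduction maximizes $\sum p_{jt}f_jq_{jit}$ subject to $\sum_iq_{jit}\le1$ and

$$q_{jit}\le c_{i\ell}-\sum_{t'<t}\ \sum_{j':\,\ell\in b_{j'}}p_{j't'}q_{j'it'}\qquad\forall (j,i),\ t,\ \ell\in b_j. \tag{1}$$

Its value is $V^{\mathrm{AFR}}$.

For $A\subseteq\mathcal I$, a state is an integer vector $x$ of residual capacities on $A$ with $\max(0,c_{i\ell}-\tau)\le x_{i\ell}\le c_{i\ell}$. Let $\mathcal Q(A)$ be the set of vectors $(q_{jit})_{i\in A}$ for which there are $X,U\ge0$ with

$$
\begin{aligned}
q_{jit}&=\sum_xU_{jit}(x),\qquad \sum_{i\in A\cap W_j}U_{jit}(x)\le X_t(x),\\
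X_{t+1}(x)&=X_t(x)+\sum_{(j,i):\,i\in A}p_{jt}\big(U_{jit}(x+a_{ji})-U_{jit}(x)\big).
\end{aligned}
$$

Here $X_1$ is the unit mass on the initial capacities, and $U_{jit}(x)=0$ unless both $x$ and $x-a_{ji}$ are states. Every vector in $\mathcal Q(A)$ is realized by a feasible policy on $A$: in state $x$, assign $j$ to $i$ with probability $U_{jit}(x)/X_t(x)$.

The *reduction of level $K$* is

$$V^K=\max\Big\{\sum_{t}\sum_{(j,i)}p_{jt}f_jq_{jit}\ :\ \sum_iq_{jit}\le1\ \ \forall j,t;\quad q|_A\in\mathcal Q(A)\ \ \forall\,|A|\le K\Big\}. \tag{2}$$

Each set $A$ has at most $(\tau+1)^{KL}$ states, so (2) has polynomial size for fixed $K$ and $L$.

**Lemma 1.** *For all $K\ge1$, we have $V^{\mathrm{DP}}\le V^K\le V^{\mathrm{AFR}}$.*

*Proof.* Under an optimal policy, let $X_t(x)$ be the probability that $A$ enters period $t$ in state $x$. Let $U_{jit}(x)$ be the probability that, in addition, a request for $j$ would be assigned to $i$. The current request is independent of the past, so these values satisfy the constraints. This proves the first inequality.

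Next, consider the policy that realizes $q|_{\{i\}}$. For $\ell\in b_j$, the value $q_{jit}$ is at most the probability that leg $\ell$ has a unit left. This is at most its expected residual capacity, which gives (1). □

## 4. The Role of Product Design

### 4.1. Separable Designs

The *window graph* has vertex set $\mathcal I$. Its edges are the pairs $\{i,i+1\}$ and the pairs $\{l_j,r_j\}$ with $l_j<r_j$. Parallel edges are identified.

**Definition 1.** *Let $d$ be a positive integer and $k:(0,1)\to\mathbb N$. A graph is $(d,k)$-separable if every vertex set $U$ satisfies the following conditions.*

1. *It spans at most $d|U|$ edges.*
2. *For every $\eta\in(0,1)$, one can delete at most $\eta|U|$ vertices from the graph induced by $U$ so that every remaining component has at most $k(\eta)$ vertices.*

**Lemma 2.** *For each of the following classes, there is a pair $(d,k)$ for which all its window graphs are separable:*

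(a) *the windows form at most two nested families;*

(b) *no two windows satisfy $l_j<l_{j'}<r_{j'}<r_j$;*

(c) *the windows have at most $r$ different lengths, for a fixed $r$;*

(d) *the window graph excludes a fixed minor.*

*Proof.* Graphs in (d) have linearly many edges, and every $U$ has a balanced separator of size $O(\sqrt{|U|})$ (Alon *et al.*, 1990). Recursive separation gives $k(\eta)=O(\eta^{-2})$, as in Lipton and Tarjan (1980).

The graphs in (a) and (b) are planar, so (d) applies. To see this, put vertex $i$ at the point $i$ of the horizontal axis and draw the edges $\{i,i+1\}$ along it. For (a), draw one family as semicircles above the axis and the other below. For (b), follow Heath and Rosenberg (1992): draw an upper semicircle from $l_j$ to $-(l_j+r_j)$ and a lower one from there to $r_j$.

In (c), $U$ spans at most $(r+1)|U|$ edges. A ball of radius $s$ in the induced graph has at most $(2s+1)^{r+1}$ vertices. Hence, for some $s$ bounded in terms of $r$ and $\eta$, the next layer has at most $\eta$ times as many vertices as the ball. Delete that layer, set the ball aside, and repeat. □

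### 4.2. Weighted Partitions

Revenue may be spread very unevenly over the departures, so we need a weighted partition. Statements of the following kind are known (Dvořák, 2016; Romero *et al.*, 2021). The proof uses the shifting idea of Baker (1994).

**Lemma 3.** *Let $G$ be $(d,k)$-separable with maximum degree at most $D_0\ge1$, and let $\zeta\in(0,1)$. There is a constant $K_0=K_0(k,D_0,\zeta)$ with the following property. For any nonnegative vertex weights, one can find in polynomial time a set carrying at most the fraction $\zeta$ of the weight whose deletion leaves components of size at most $K_0$.*

*Proof.* Delete the vertices of weight zero. Put $\lambda=3D_0/\zeta$ and $P=\lceil3/\zeta\rceil$, and give a vertex of weight $w$ the level $\lfloor\log_\lambda w\rfloor$.

Delete every vertex with a neighbor at least $\lambda$ times as heavy. This costs at most the fraction $D_0/\lambda=\zeta/3$, and every remaining edge joins levels that differ by at most one. Then delete the lightest residue class of levels modulo $P$, at a further cost of at most $\zeta/3$.

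The rest splits into mutually nonadjacent bands, within which weights differ by a factor of at most $\lambda^P$. It suffices to break up each band by deleting at most the fraction $\zeta'=\zeta/(3\lambda^P)$ of its vertices.

Let $\eta'=\zeta'/(2D_0)$ and $K_0=k(\eta')$. Apply Definition 1 with $\eta'$ to a nonempty set $U$. Each deleted vertex is adjacent to at most $D_0$ components. Thus some component $C$, of size at most $K_0$, has at most $D_0\eta'|C|/(1-\eta')\le\zeta'|C|$ neighbors in $U\setminus C$.

Start with $U$ equal to the band and find a nonempty set $C$ with these two properties by enumeration. Delete its neighbors in $U$, set $C$ aside, and repeat. □

## 5. From the Reduction to a Policy

Throughout this section, the window graph $G$ is $(d,k)$-separable. We fix $\eta\le1/5$ with $1/\eta$ an integer.

### 5.1. Choice of Constants

For an integer $\Delta\ge1$, put

$$D=(d+1)L\Delta^2\eta^{-3},\qquad K_\Delta=K_0\big(k,\ d+2D,\ \eta/(2\Delta)\big),$$

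$$B=K_\Delta L\Delta,\qquad S=8BL\Delta(d+1)^24^L\eta^{-5}.$$

Let $\Delta_1=1$, and let $\Delta_{h+1}$ be the value of $S$ for $\Delta=\Delta_h$. Define

$$K=\max\{K_{\Delta_h}:1\le h\le(L+1)/\eta\}. \tag{3}$$

This number depends only on $L,d,k,\eta$.

### 5.2. Splitting the Network

Let $q$ be optimal in (2). The *value* of a combination $(j,i)$ is $\sum_tp_{jt}f_jq_{jit}$. Let $w(i)$ be the total value of the combinations at departure $i$, so that $\sum_iw(i)=V^K$. Each of the following three steps discards combinations of total value at most $\eta V^K$.

*Step 1: separating the scales.* The *depth* of $(j,i)$ is $1+\min(i-l_j,r_j-i)$. Its *parameters* are its depth and the capacities $c_{i\ell}$, $\ell\in b_j$. A combination has a parameter in at most $L+1$ of the disjoint ranges $(\Delta_h,\Delta_{h+1}]$. Hence, for some $h\le(L+1)/\eta$, the combinations with a parameter in that range have value at most $\eta V^K$. Discard them, and fix $\Delta=\Delta_h$ together with its constants $D,K_\Delta,B,S$.

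Every remaining parameter is either at most $\Delta$ or greater than $S$.

*Step 2: forming pools.* By the edge bound and Hall's theorem, $G$ has an orientation with out-degrees at most $d$. For a vertex $u$, list its in-neighbors to the right of $u$ in order of increasing distance. If there are more than $D$, create a *hub pool* whose *candidates* are the first $D$ of them. Call the edges from the later ones *cut at $u$*. Do the same to the left of $u$.

A window whose edge is cut contains all candidates of the corresponding hub pool. The uncut edges form a graph $G_0$ of maximum degree at most $d+2D$, which contains every edge $\{i,i+1\}$.

Also divide $\mathcal I$ into consecutive segments of $S$ departures, ignoring an incomplete last segment. Each segment forms a *segment pool* whose candidates are its departures.

A departure is a candidate for at most $d+1$ pools. By Hall's theorem, we can allot to every pool the fraction $1/(d+1)$ of its candidates so that the allotted sets are disjoint. From each allotted set, take the fraction $\eta$ with the smallest weights $w$. These departures are the *reserves* of the pool. Discard all combinations at reserves.

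A hub pool now has $L\Delta^2/\eta^2$ reserves. A segment pool earmarks

$$\rho=\frac{\eta S}{(d+1)2^L}$$

of its reserves for each bundle. All these numbers are integers. Since capacities are positive, a reserve can serve one request with any bundle.

*Step 3: forming clusters.* Apply Lemma 3 to $G_0$ with $\zeta=\eta/(2\Delta)$ and weights $w'(v)=\sum_{|i-v|<\Delta}w(i)$. These weights sum to at most $2\Delta V^K$. Let $X$ be the deleted set. Discard every combination at a departure $i$ with $|i-v|<\Delta$ for some $v\in X$. The components of $G_0-X$ are the *clusters*. Each has at most $K_\Delta$ departures.

Set $\bar q=(1-\eta)q$ on the retained combinations and $\bar q=0$ elsewhere. Then

$$\sum p_{jt}f_j\bar q_{jit}\ge(1-\eta)(1-3\eta)V^K. \tag{4}$$

Give each retained combination $(j,i)$ the first of the following types that applies:

- *ample*, if $c_{i\ell}>S$ for all $\ell\in b_j$;
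- *interior*, if its depth exceeds $S$;
- *hub*, if the edge of $W_j$ is cut at an endpoint $u$ with $|i-u|<\Delta$;
- *direct*, otherwise.

The first three types are called *indirect*. We record three facts.

(P1) Every retained combination that is not ample uses a leg of capacity at most $\Delta$. A feasible policy therefore makes at most $L\Delta$ such assignments on one departure.

(P2) If $(j,i)$ is interior, then $i$ lies in a complete segment, and this segment is contained in $W_j$.

(P3) All direct combinations of a product lie in one cluster.

To verify (P3), note that a direct combination $(j,i)$ is at distance less than $\Delta$ from an endpoint of $W_j$. By Step 3, the departures from $i$ to that endpoint avoid $X$, so $i$ belongs to the cluster of that endpoint. If the edge of $W_j$ is cut at $u$, only the other endpoint can occur. If it is not cut and two endpoints occur, the edge joins them in $G_0-X$.

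We call this cluster the *home* of the product. A product without direct combinations has no home.

### 5.3. The Policy

Every cluster $A$ runs a *simulation* of the policy that realizes $q|_A$, using its own copy of the capacities. If the real request of a period has home $A$, it is the input of this simulation. Otherwise, the cluster privately draws an input from the period's request distribution, conditioned on not having home $A$. This draw may be "no request". Thus the inputs of each simulation have exactly the law of the real request process.

A simulated assignment through a direct or interior combination is *executed* with probability $1-\eta$. All other simulated assignments change only the simulated state.

- An executed direct assignment concerns the real request, by (P3). We make the sale.
- An executed interior assignment $(j,i)$ makes no sale. We set aside the bundle $b_j$ on departure $i$ as a *token* of its segment, usable from the next period on.

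Let $\alpha_{jt}\le1-\eta$ be the sum of $\bar q_{jit}$ over the direct combinations of $j$. This is the probability that a real request for $j$ in period $t$ is sold directly.

On arrival, the request also draws an independent *fallback*. This is the indirect combination $(j,i)$ with probability $\bar q_{jit}/(1-\alpha_{jt})$, and nothing with the remaining probability. If the request is not sold directly, it *calls* its fallback:

- A hub call takes an unused reserve of the corresponding hub pool.
- An interior call takes an unused token or reserve for $b_j$ in the segment of $i$.
- An ample call is served on departure $i$, provided that each leg $\ell\in b_j$ has served fewer than $c_{i\ell}-L\Delta$ ample calls.

A request that is not served by these rules is rejected.

Every sale lies in the customer's window, by Step 2 and (P2). Direct sales and tokens respect the capacities because the simulations do. By (P1), they fit into the $L\Delta$ units withheld from ample calls. Reserves are used at most once and for nothing else. Hence the policy is feasible.

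### 5.4. Performance of the Policy

The simulations are dependent, because a request for one home excludes requests for the others. The next lemma limits the effect of this dependence.

**Lemma 4.** *Let $\omega_1,\dots,\omega_\tau$ be independent. For each $t$, let $(E_{At})_A$ be finitely many disjoint events determined by $\omega_t$. Let each $Z_A$ be a bounded function of $\omega$ and of its own independent randomness. Suppose that $Z_A$ does not change when an $\omega_t$ varies outside $E_{At}$. Then*

$$\operatorname{Var}\Big(\sum_AZ_A\Big)\le3\sum_A\operatorname{Var}(Z_A).$$

*Proof.* Given $\omega$, the $Z_A$ are independent. By the law of total variance, we may therefore replace $Z_A$ by $\mathbb E[Z_A\mid\omega]$. By orthogonality of martingale differences, it suffices to prove the inequality for

$$g_A=\mathbb E[Z_A\mid\omega_{\le t}]-\mathbb E[Z_A\mid\omega_{<t}],$$

with $t$ and $\omega_{<t}$ fixed. Each $g_A$ has mean zero and is constant outside $E_{At}$.

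If $\Pr(E_{At})\le1/2$, subtract this constant to obtain a function $h_A$ supported on $E_{At}$. By Cauchy–Schwarz, $(\mathbb Eh_A)^2\le\mathbb Eh_A^2/2$, so $\mathbb Eh_A^2\le2\mathbb Eg_A^2$. Since the supports are disjoint, the sum $g$ of these $g_A$ satisfies

$$\mathbb Eg^2\le\sum\mathbb Eh_A^2\le2\sum\mathbb Eg_A^2.$$

At most one index $A_0$ remains, and $(g_{A_0}+g)^2\le3g_{A_0}^2+\tfrac32g^2$. □

An indirect combination is *blocked* in period $t$ if a call to it would fail. This event is determined before period $t$.

**Lemma 5.** *In every period, every indirect combination is blocked with probability at most $\eta^2$.*

*Proof.* The expected number of calls to $(j,i)$ in period $t'$ is $p_{jt'}\bar q_{jit'}$. For an interior combination, this is also the expected number of tokens it creates in that period. For a set $\mathcal U$ of indirect combinations, let $\mu=\sum_{t'}\sum_{(j,i)\in\mathcal U}p_{jt'}\bar q_{jit'}$. Recall that $q|_{\{i\}}$ is realized by a feasible policy, so (P1) and the capacities bound these sums.

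*Hub combinations.* Those of one pool lie on at most $\Delta$ departures, so $\mu\le L\Delta^2$. Blocking requires at least $L\Delta^2/\eta^2$ earlier calls. Markov's inequality proves the claim.

For the other two types, fix $t$. Let $Y$ be the number of calls to $\mathcal U$ before $t$, minus the number of tokens created by $\mathcal U$ before $t$. Write

$$Y=Y_0-\sum_AZ_A.$$

Here $Y_0$ counts the earlier requests whose fallback lies in $\mathcal U$. The variable $Z_A$ counts those among them that $A$ sold directly, plus the tokens that $A$ created through $\mathcal U$ before $t$.

The variable $Y_0$ is a sum of independent indicators with mean at most $\mu/\eta$. Since $\mathbb EY\ge0$, we also have $\sum_A\mathbb EZ_A\le\mu/\eta$. By (P1), $0\le Z_A\le B$, so $\operatorname{Var}(Z_A)\le B\,\mathbb EZ_A$.

Apply Lemma 4, where $\omega_{t'}$ consists of the real request and its fallback, and $E_{At'}$ is the event that its home is $A$. This gives

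$$\operatorname{Var}(Y)\le2\mu/\eta+6B\mu/\eta\le8B\mu/\eta. \tag{5}$$

*Interior combinations.* Let $\mathcal U$ contain those of one segment and one bundle. Then $\mathbb EY=0$ and $\mu\le SL\Delta$. Blocking requires $Y\ge\rho$. By Chebyshev's inequality and (5), its probability is at most $8BSL\Delta/(\eta\rho^2)=\eta^2$.

*Ample combinations.* Let $\mathcal U$ contain those that use one resource, of capacity $c>S$. Then $\mathbb EY\le\mu\le(1-\eta)c$. This resource blocks a call only if $Y\ge c-L\Delta$, which implies $Y-\mathbb EY\ge\eta c/2$. By (5) and a union bound over the legs, the blocking probability is at most $32LB/(\eta^3S)\le\eta^2$. □

**Theorem 1.** *Fix $L$, $(d,k)$, and $\varepsilon\in(0,1)$. There is a constant $K$ such that, for every instance of Section 2 with a $(d,k)$-separable window graph, a randomized polynomial-time policy earns at least $(1-\varepsilon)V^K$ in expectation. In particular,*

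$$(1-\varepsilon)V^K\le V^{\mathrm{DP}}\le V^K.$$

*Proof.* Choose $\eta\le\varepsilon/5$ and $K$ as in (3). Condition on a request for $j$ in period $t$. It is sold directly with probability $\alpha_{jt}$. Its fallback is independent of this decision and of the past. By Lemma 5, it is served through a given fallback $(j,i)$ with probability at least

$$\frac{\bar q_{jit}}{1-\alpha_{jt}}\,(1-\alpha_{jt}-\eta^2)\ge(1-\eta)\bar q_{jit}.$$

The fare does not depend on the departure. By (4), the expected revenue is therefore at least

$$(1-\eta)^2(1-3\eta)V^K\ge(1-5\eta)V^K.$$

Solving (2), carrying out Steps 1–3, and running the simulations take polynomial time. Lemma 1 completes the proof. □

## 6. Three Nested Families

A matching on an ordered vertex set is *non-crossing* if it has no edges $\{u,v\}$ and $\{u',v'\}$ with $u<u'<v<v'$. Write $\alpha(H)$ for the largest size of an independent set in a graph $H$.

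**Proposition 1.** *There is a constant $\gamma>0$ for which the following task is NP-hard. Given a graph $H$ on $N$ ordered vertices and a partition of its edges into three non-crossing matchings, estimate $\alpha(H)$ within $\gamma N$.*

*Proof.* See Appendix A. □

We turn such a graph, with matchings $M_1,M_2,M_3$, into an instance with one leg in which all capacities and fares equal one. The idea is to time single-mode demand so that the endpoints of a window are its cheapest departures when the window is requested. Fix a small rational $\delta>0$ and put $\beta=1-\delta$.

*Departures.* Replace each vertex $v$ by three consecutive departures. The first two are $v$ and a *companion* $v^\circ$, and the third is the *spare* of $v$. If $v$ has a neighbor in $M_3$, put $v^\circ$ on the side of $v$ facing that neighbor. Otherwise, put it on either side.

*Windows.* An edge $\{u,v\}$ gives the window from $u$ to $v$. A vertex gives the *opening window* $\{v,v^\circ\}$. Each matching yields a nested family. The placement of the companions allows us to add all opening windows to the family of $M_3$. All other products are single-mode, so the design consists of three nested families.

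*Demand.* Only one product can be requested in each period. The periods are ordered as follows.

1. Each opening window is requested with probability one.
2. Each companion has one single-mode period, with arrival probability $\delta^2$.
3. Phases $r=3,2,1$ follow, in which all arrival probabilities are $\delta$. Phase $r$ goes through the edges of $M_r$ by decreasing window length. Each edge has one single-mode period for each endpoint, followed by one period for its window. The phase ends with one single-mode period for every departure that is not an endpoint of $M_r$.

When an edge window of phase $r$ comes up, its endpoints have $r-1$ single-mode periods left. Every other departure in it has $r$ left, because $M_r$ is a non-crossing matching.

**Lemma 6.** *One can compute in polynomial time a number $V_0$ such that*

$$V_0+\delta^2\beta^3\alpha(H)-108\delta^3N\le V^{\mathrm{DP}}\le V_0+\delta^2\beta^3\alpha(H).$$

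*Proof.* The *potential* of an unsold departure is the probability that at least one of its remaining single-mode requests arrives. Sold departures have potential zero. The *gain* of a period is its revenue plus the change in total potential. Total revenue equals the initial potential plus the sum of the gains.

A single-mode period has expected gain at most zero, with equality if the request is accepted whenever possible. An opening request gains $\beta^3$ on $v$ and $\beta^3(1-\delta^2)$ on $v^\circ$. An edge request of phase $r$ gains $\beta^{r-1}$ on an endpoint and $\beta^r$ elsewhere. Rejecting an opening or edge request gains zero. Define

$$V_0=\text{initial potential}+N\beta^3(1-\delta^2)+\delta\sum_{r=1}^3|M_r|\beta^{r-1}.$$

Take a deterministic optimal policy. Let $U$ be the set of vertices $v$ whose opening request is assigned to $v$, and let $e(U)$ count the edges within $U$. Such an edge has no endpoint left, so its expected gain is at most $\delta\beta^r\le\delta\beta^{r-1}-\delta^2\beta^3$. Hence

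$$V^{\mathrm{DP}}\le V_0+\delta^2\beta^3\big(|U|-e(U)\big)\le V_0+\delta^2\beta^3\alpha(H).$$

Conversely, let $U$ be a maximum independent set. Assign the opening request to $v$ if $v\in U$ and to $v^\circ$ otherwise. Accept single-mode requests whenever possible. For each edge, designate an endpoint outside $U$. Assign its request to that endpoint if possible, and otherwise to the spare of its left endpoint if possible.

At most six requests, each of probability $\delta$, can take the designated endpoint. The same holds for the spare. The endpoint is therefore gone with probability at most $6\delta$, and both are gone with probability at most $\binom{12}2\delta^2=66\delta^2$. The expected gain of the edge is at least

$$\delta\beta^{r-1}-\delta(6\delta\cdot\delta+66\delta^2)=\delta\beta^{r-1}-72\delta^3.$$

There are at most $3N/2$ edges, which proves the lower bound. □

**Theorem 2.** *There is an $\varepsilon_0>0$ such that estimating $V^{\mathrm{DP}}$ within relative error $\varepsilon_0$ is NP-hard for three nested families, even with one leg and all capacities and fares equal to one. Unless NP ⊆ BPP, no polynomial-time policy earns $(1-\varepsilon_0/2)V^{\mathrm{DP}}$ on all these instances.*

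*Proof.* We have $N\le V^{\mathrm{DP}}\le3N$. By Lemma 6, such an estimate determines $\alpha(H)$ within

$$\frac{108\delta^3+3\varepsilon_0}{\delta^2\beta^3}\,N.$$

This is below $\gamma N$ if we choose first $\delta$ and then $\varepsilon_0$ small enough. Simulating a policy with the stated guarantee would give such an estimate with high probability. □

Lemma 2 and the two theorems determine the threshold.

**Corollary 1.** *Assume P ≠ NP, and fix $L\ge1$ and $s\ge1$. For the instances of Section 2 whose windows form at most $s$ nested families, $V^{\mathrm{DP}}$ has a polynomial-time approximation scheme if and only if $s\le2$.*

## 7. Conclusion

For separable time-window designs with a fixed number of legs, local valid inequalities bring the reduction arbitrarily close to the dynamic program. The strengthened reduction also supplies a near-optimal policy. With three nested families, no polynomial-time method gives arbitrarily accurate bounds unless P = NP.

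These are results about complexity, and we make no claim about practical running times. For the classes of Lemma 2, our bound on $K$ is a tower of exponentials of height $O(L/\varepsilon)$, while $\varepsilon_0$ is very small. The true rate of convergence in $K$ remains open. So do extensions to mode-dependent fares and to routes that transfer between departures.

## References

Adelman, D. (2007). Dynamic bid prices in revenue management. *Operations Research*, **55**(4).

Alon, N., Seymour, P., and Thomas, R. (1990). A separator theorem for nonplanar graphs. *Journal of the AMS*, **3**(4).

Anari, N., Niazadeh, R., Saberi, A., and Shameli, A. (2019). Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection. *Proceedings of EC*.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, **45**(3).

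Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, **41**(1).

Bourgain, J. and Yehudayoff, A. (2013). Expansion in SL₂(ℝ) and monotone expanders. *Geometric and Functional Analysis*, **23**(1).

Braverman, M., Derakhshan, M., Pollner, T., Saberi, A., and Wajc, D. (2025). New philosopher inequalities for online Bayesian matching, via pivotal sampling. *Proceedings of SODA*.

Cetin, S., Chen, Y., and Goldberg, D. A. (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, **54**(3).

Dinur, I. and Reingold, O. (2006). Assignment testers: Towards a combinatorial proof of the PCP theorem. *SIAM Journal on Computing*, **36**(4).

Dujmović, V., Sidiropoulos, A., and Wood, D. R. (2016). Layouts of expander graphs. *Chicago Journal of Theoretical Computer Science*.

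Dvořák, Z. (2016). Sublinear separators, fragility and subexponential expansion. *European Journal of Combinatorics*, **52**.

Feng, Y., Tang, Z. G., Wang, K., and Wu, X. (2026). Online matching in convex bipartite graphs. arXiv:2609.05057.

Friedl, K. and Sudan, M. (1995). Some improvements to total degree tests. *Proceedings of ISTCS*.

Heath, L. S. and Rosenberg, A. L. (1992). Laying out graphs using queues. *SIAM Journal on Computing*, **21**(5).

Laumer, S. and Barz, C. (2023). Reductions of non-separable approximate linear programs for network revenue management. *European Journal of Operational Research*, **309**(1).

Lipton, R. J. and Tarjan, R. E. (1980). Applications of a planar separator theorem. *SIAM Journal on Computing*, **9**(3).

Ma, Y., Rusmevichientong, P., Sumida, M., and Topaloglu, H. (2020). An approximation algorithm for network revenue management under nonstationary arrivals. *Operations Research*, **68**(3).

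Papadimitriou, C., Pollner, T., Saberi, A., and Wajc, D. (2021). Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *Proceedings of EC*.

Papadimitriou, C. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, **43**(3).

Romero, M., Wrochna, M., and Živný, S. (2021). Treewidth-pliability and PTAS for Max-CSPs. *Proceedings of SODA*.

Sayah, D. (n.d.). Approximate linear programming in network revenue management with multiple modes. Working paper, Johannes Gutenberg University Mainz.

Shaltiel, R. and Umans, C. (2005). Simple extractors for all min-entropies and a new pseudorandom generator. *Journal of the ACM*, **52**(2).

Teng, Y. and Yang, Z. (2026). Computational hardness of online stochastic matching. arXiv:2611.23157.

Tong, C. and Topaloglu, H. (2014). On the approximate linear programming approach for network revenue management problems. *INFORMS Journal on Computing*, **26**(1).

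Vossen, T. W. M. and Zhang, D. (2015). Reductions of approximate linear programs for network revenue management. *Operations Research*, **63**(6).

Zhu, W. and Topaloglu, H. (2024). Performance guarantees for network revenue management with flexible products. *Manufacturing & Service Operations Management*, **26**(1).

## Appendix

## A. Proof of Proposition 1

We follow the composition method for probabilistically checkable proofs (Arora *et al.*, 1998; Dinur and Reingold, 2006), keeping track of a linear order. The notation is local to this appendix. Distances are relative Hamming distances. We use three published results.

**(F1) Low-degree test** (Arora *et al.*, 1998; Friedl and Sudan, 1995). There are constants $C_0,\delta_0>0$ such that the following holds whenever $|\mathbb F|\ge C_0D^3$. Suppose that the restriction of $f:\mathbb F^\nu\to\mathbb F$ to a random line has expected distance $\delta\le\delta_0$ from the polynomials of degree at most $D$. Then $f$ is within $C_0\delta$ of a polynomial of total degree at most $D$.

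**(F2) Assignment testers** (Dinur, 2007). There are constants $q_0,\rho>0$ for which any circuit can be turned in polynomial time into a list of constraints, each on at most $q_0$ input or auxiliary bits, with two properties. Every accepted input has an extension satisfying all constraints. If an input has distance at least $\delta\le1$ from every accepted input, every extension violates at least the fraction $\rho\delta$.

**(F3) Monotone expanders** (Bourgain and Yehudayoff, 2013). There is a constant $c>0$ such that, for every large $R$, one can construct in polynomial time a constant number of strictly increasing partial maps $\psi$ on $\{0,\dots,R-1\}$ with $|\bigcup_\psi\psi(A)|\ge(1+c)|A|$ whenever $|A|\le R/2$.

### A.1. Test Systems and Composition

A permutation of an ordered set is *$\kappa$-monotone* if its domain splits into $\kappa$ parts on which it is increasing. Cyclic shifts are 2-monotone. Inversion preserves $\kappa$, and composition multiplies these numbers. We order products lexicographically. Then $(x,z)\mapsto(g(x),h_x(z))$ is $\kappa\kappa'$-monotone if $g$ is $\kappa$-monotone and every $h_x$ is $\kappa'$-monotone.

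A *test system* of arity $q$ and complexity $s$ has an ordered ground set $\Omega$ and rounds $k\in\mathbb Z_R$. Each round has $\kappa$-monotone permutations $g_{k1},\dots,g_{kq}$ of $\Omega$. Each pair $(k,x)$ has a circuit $C_{kx}$ with at most $s$ gates. A labeling $F:\Omega\to\{0,1\}^s$ passes test $(k,x)$ if $C_{kx}$ accepts $(F(g_{k1}x),\dots,F(g_{kq}x))$. The *error* of the system is the least fraction of tests failed by a labeling.

A *tester* turns a circuit $C$, with at most $s$ gates and $q$ inputs of $s$ bits each, into a test system. Its ground set $\Lambda$, rounds, and label format depend only on $q$ and $s$. Its arity and $\kappa$ depend only on $q$. Labels have $q$ distinguished fields, so a labeling defines $q$ functions on $\Lambda$, called *tracks*.

A tester also has a code of functions on $\Lambda$ with pairwise distances at least $1/2$. It has a map enc from $\{0,1\}^s$ to the code and a map dec in the other direction. These objects depend only on $q$ and $s$. For some $\eta=\eta(q)>0$, we require:

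(T1) If $C$ accepts $(y_1,\dots,y_q)$, some labeling with tracks $\operatorname{enc}(y_a)$ passes all tests.

(T2) If a labeling fails less than the fraction $\eta$ of the tests, its tracks are within $1/8$ of codewords whose decodings are accepted by $C$.

**Lemma 7.** *A test system with error $e$ and a tester yield a test system on $\mathbb Z_R\times\Omega\times\Lambda$. Its arity and $\kappa$ are bounded in terms of the old ones, and its complexity is of the order of the tester's. Its error is zero if $e=0$, and it is at least $e/(4+(q+1)/\eta)$.*

*Proof.* Call $\{(k,x)\}\times\Lambda$ a slice. A new round consists of a tester round and a shift $b\in\mathbb Z_R$. At $(k,x,z)$, put $k'=k+b$ and perform two checks.

1. Run the tester's test for $C_{kx}$ at $z$ within the slice $(k,x)$.
2. For each $a\le q$, check that track $a$ at $(k,x,z)$ equals track 1 at $(k',g_{k'1}^{-1}g_{ka}x,z)$.

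The rules for monotone permutations bound the new $\kappa$. If $e=0$, (T1) gives a labeling that passes all tests.

Suppose that a labeling fails the fraction $e'$. Call a slice bad if it fails at least the fraction $\eta$ of its own tests. At most the fraction $e'/\eta$ of the slices are bad. Decode the others by (T2). Let $F_{k'}(v)$ be the decoding of track 1 in the slice $(k',g_{k'1}^{-1}v)$, chosen arbitrarily if this slice is bad.

Choose $k,x,k'$ uniformly. Then $F_{k'}$ fails the old test $(k,x)$ with probability at least $e$. If it does, either one of the $q+1$ slices involved is bad, or two compared tracks are close to different codewords. In the second case, they differ on at least a quarter of $\Lambda$. Each slice involved is uniformly distributed, so $e\le(q+1)e'/\eta+4e'$. □

### A.2. Two Testers

Constants may depend on $q$, and we may assume that $s$ is large. The first tester represents shifts by multiplication in a field, a device also used by Shaltiel and Umans (2005).

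**Lemma 8.** *There is a tester of complexity $(\log s)^{O(1)}$ that can be constructed in time $s^{O(1)}$.*

*Proof.* *Tableau.* Evaluate $C$ on an array of width $W$ and polynomial size, with dimensions depending only on $q$ and $s$. Each row arises from the previous one by exchanging neighboring cells or applying a gate to neighboring cells. List the rows in one string $w$.

For every $T$ above some $T_0=s^{O(1)}$, this gives Boolean functions $\Phi_t$, $t\in\mathbb Z_T$, with the following property. The circuit accepts the first $s$ bits of $y_1,\dots,y_q\in\{0,1\}^T$ exactly when some $w\in\{0,1\}^T$ satisfies

$$\Phi_t(y_{1t},\dots,y_{qt},w_{t+e_1},\dots,w_{t+e_r})=0\qquad\forall t. \tag{6}$$

There are $r=q+4$ shifts. The shifts $0,1,2,W+1$ check the transitions and the output. The shifts $s,2s,\dots,qs$ copy the inputs into the first row.

*Polynomials.* Let $h$ be the least power of two with $h\ge\log_2s$. Let $\nu$ be the least odd integer with $h^\nu>T_0$, so that $\nu=O(h)$. Take fields $\mathbb H\subset\mathbb F$ of orders $h$ and $h^8$, and their extensions $\mathbb K_0\subset\mathbb K$ of degree $\nu$. Then $|\mathbb K|=s^{O(1)}$.

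Since $\nu$ is coprime to 8, an $\mathbb H$-basis of $\mathbb K_0$ is an $\mathbb F$-basis of $\mathbb K$. We thus identify $\mathbb K_0=\mathbb H^\nu$ and $\mathbb K=\mathbb F^\nu$. Let $\theta$ generate $\mathbb K_0^*$, put $T=h^\nu-1$, and identify position $t$ with $\theta^t$. A shift becomes multiplication by a power of $\theta$, which is $\mathbb F$-linear.

Interpolate $y_a$ and $w$ by polynomials $Y_a$ and $U$ of individual degrees below $h$, with value zero at the origin. Interpolate the coefficients of the multilinear polynomials $\Phi_t$ in the same way to obtain $\Phi$. Conditions (6) and the Boolean range say that the polynomials

$$\Phi\big(z,Y_1(z),\dots,Y_q(z),U(\theta^{e_1}z),\dots,U(\theta^{e_r}z)\big),\qquad Y_a^2-Y_a,\qquad U^2-U$$

vanish on $\mathbb H^\nu$. Their degrees are at most $D=(q+r+1)\nu h$. By polynomial division, each of them, say $E$, satisfies

$$E(z)=\sum_{i=1}^\nu(z_i^h-z_i)Q_{E,i}(z) \tag{7}$$

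with $\deg Q_{E,i}\le D$. Let $P$ be the vector of all $Y_a$, $U$, and $Q_{E,i}$. It has $O(\nu)$ components. Since $D=O(h^2)$, (F1) applies over $\mathbb F$.

*Tests.* Order $\mathbb K^*$ by discrete logarithm and put $\Lambda=\mathbb K^*\times\mathbb K^*$. The label at $(\lambda,z)$ is a vector $p_{\lambda,z}$ of univariate polynomials of degree at most $D$. The intended label is $\xi\mapsto P(z+\xi\lambda z)$. The tracks are the first $q$ components of $p_{\lambda,z}(0)$.

The code consists of the functions $(\lambda,z)\mapsto Y(z)$ with $\deg Y\le D$. It has the required distance by the Schwartz–Zippel lemma. Encoding interpolates a string padded with zeros. Decoding records, for $0\le t<s$, whether $Y(\theta^t)=1$.

In round $(\mu,\xi)\in\mathbb K^*\times\mathbb F$, the test at $(\lambda,z)$ writes $f(z')=p_{\mu\lambda,z'}(0)$ and checks:

1. $p_{\lambda,z}(0)=f(z)$;
2. $p_{\lambda,z}(\xi)=f((1+\xi\lambda)z)$, unless $1+\xi\lambda=0$;
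3. the identities (7) at $z$, with $f$ in place of $P$.

Each query has the form $(\lambda,z)\mapsto(\mu'\lambda,a(\lambda)z)$ with $a(\lambda)\ne0$, where we use $a(\lambda)=1$ for a skipped query. It is therefore 4-monotone. The complexity is $(\log s)^{O(1)}$, and (T1) holds by construction.

*Soundness.* Suppose that less than the fraction $\eta$ of the tests fail. The row $\mu\lambda$ is independent of $(\lambda,z,\xi)$, so we can fix it with conditional failure probability below $\eta$. This fixes $f$, which we extend by $f(0)=0$.

The pair $(z,\lambda z)$ is uniform on $\mathbb K^*\times\mathbb K^*$. By check 2 and (F1), every linear combination of the components of $f$ is within $O(\eta+1/|\mathbb K|)$ of a polynomial of degree at most $D$. Distinct such polynomials differ on more than half of the points. For small $\eta$, the nearby polynomial is therefore unique and depends linearly on the combination. These polynomials are thus the linear combinations of one vector $P$ of degree at most $D$. Wherever $f\ne P$, at least half of the combinations differ. Hence $f$ is within $O(\eta+1/|\mathbb K|)$ of $P$.

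By check 3, $P$ satisfies (7) on more than half of $\mathbb K$. Both sides have degree $O(D)<|\mathbb F|/2$, so (7) holds identically. On $\mathbb H^\nu$, this gives Boolean strings satisfying (6). By check 1, the tracks are within $1/8$ of the corresponding codewords if $\eta$ is small enough. This proves (T2). □

**Lemma 9.** *There is a tester of constant complexity that can be constructed in time $2^{2^{O(s)}}$.*

*Proof.* Let $\operatorname{Had}(y)$ be the Hadamard encoding of $y\in\{0,1\}^s$. It has distance $1/2$, and we index its positions by $p\in\mathbb Z_{2^s}$. A circuit of size $2^{O(s)}$ accepts exactly the strings $(\operatorname{Had}(y_1),\dots,\operatorname{Had}(y_q))$ for which $C$ accepts $(y_1,\dots,y_q)$.

Apply (F2) to this circuit. We obtain $M$ constraints on a string $w$ of $B$ bits, with $M,B\le2^{O(s)}$. Denote its input bits by $w_{(a,p)}$. By padding and repeating constraints, we make $M$ and $B$ depend only on $q$ and $s$, at the cost of halving $\rho$.

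Let $\pi_1,\dots,\pi_B$ be the first $B$ primes and let $\Pi$ be their product. Write $z_i\in\{0,\dots,\pi_i-1\}$ for the residues of $z\in\mathbb Z_\Pi$. Let $u_i$ have residue one modulo $\pi_i$ and zero modulo the other primes. For $f:\mathbb Z_\Pi\to\mathbb Z_2$, define the *string read at $z$* by

$$w_i=\begin{cases}f(z)+f(z+u_i)&\text{if }z_i<\pi_i-1,\\ f(z)+f(z-u_i)&\text{otherwise.}\end{cases}$$

For any prescribed $w$, the function $f(z)=\sum_iw_iz_i\bmod2$ yields $w$ at every $z$.

Put $\Lambda=\mathbb Z_{2^s}\times\mathbb Z_\Pi$. A label consists of $q$ track bits and one bit $f(p,z)$. The codewords are $(p,z)\mapsto\operatorname{Had}(y)_p$, with the evident maps enc and dec.

A round consists of one of the $M$ constraints and a translation of $\Lambda$. Let $(p',z')$ be the translate of $(p,z)$, and let $w$ be the string read at $z'$ from $f(p',\cdot)$. The test at $(p,z)$ checks the constraint on $w$. It also checks that track $a$ at $(p,z)$ equals $w_{(a,p)}$ for all $a$. This takes constantly many 4-monotone queries, and (T1) holds.

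If less than the fraction $\eta$ of the tests fail, fix $(p',z')$ with conditional failure probability below $\eta$. This fixes $w$, while $(p,z)$ and the constraint remain uniform. By (F2), the input part of $w$ is within $2\eta/\rho$ of an accepted input. Each track is therefore within $\eta+2q\eta/\rho$ of the corresponding codeword. This gives (T2) for small $\eta$. □

### A.3. From Test Systems to Three Matchings

A circuit of size $n$ is a test system with one point and one round. Its error is zero if the circuit is satisfiable and one otherwise. Compose it three times with the tester of Lemma 8. The complexity drops to $(\log\log\log n)^{O(1)}$, so one further composition with the tester of Lemma 9 takes polynomial time.

The result has constant $q$, $\kappa$, and $s$. Its error is zero in the satisfiable case and at least a constant $e_0>0$ otherwise. By repeating rounds, we may assume that (F3) applies to $R$.

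*Bounding the degree.* We use the expander replacement of Papadimitriou and Yannakakis (1991). Let $n_1=R|\Omega|$. For each $(k,x)$, introduce a left variable $A(k,x)$ holding one label and a right variable holding labels $B_0(k,x),\dots,B_q(k,x)$. Impose the following binary constraints:

1. $A(k,x)=B_0(k,x)$, and $C_{kx}$ accepts $(B_1(k,x),\dots,B_q(k,x))$;
2. $A(k,g_{ka}x)=B_a(k,x)$ for each $a$;
3. $A(k,x)=B_0(\psi(k),x)$ for each map $\psi$ of (F3) defined at $k$.

In lexicographic order, the constrained pairs form a constant number of increasing partial maps. If the error is zero, all constraints can be satisfied.

Suppose that an assignment violates $u$ constraints, and let $F(x)$ be a most frequent value of $A(\cdot,x)$. Every other value occupies at most $R/2$ copies. By (F3), the number of triples $(k,\psi,x)$ with $A(k,x)\ne A(\psi(k),x)$ is at least $c$ times the number of pairs with $A(k,x)\ne F(x)$. Each such triple violates a constraint of type 1 or 3, and each constraint is charged constantly often. Hence $A(k,x)\ne F(x)$ for only $O(u)$ pairs, and $F$ fails $O(u)$ tests. In the unsatisfiable case, $u=\Omega(n_1)$.

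*The conflict graph.* Create a vertex for each variable and each of its values. Join different values of one variable, and join pairs of values that violate a constraint. Call this graph $H_0$. It has $O(n_1)$ vertices.

In the satisfiable case, $\alpha(H_0)=2n_1$. An independent set that misses $v$ variables extends to an assignment violating $O(v)$ constraints. In the unsatisfiable case, therefore, $\alpha(H_0)\le2n_1-\Omega(n_1)$.

Order the vertices by variable and then by value. Grouping edges by their pair of values splits them into a constant number $d$ of increasing partial maps $\sigma_1,\dots,\sigma_d$.

*Three matchings.* We adapt Kannan's unraveling, as described by Dujmović *et al.* (2016). Replace each vertex $v$ by a path $v_0,\dots,v_{4d}$. Replace an edge from $u$ to $v=\sigma_k(u)$ by the edge $\{u_{2k-2},v_{4d+2-2k}\}$. Call the result $H$.

An independent set takes $2d+1$ vertices of a path only by taking all even copies. The $2d$ odd copies have no outside neighbors. Thus

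$$\alpha(H)=\alpha(H_0)+2d\,|V(H_0)|.$$

Arrange the copies in blocks by increasing index, but put $v_{2d-1}$ and $v_{2d}$ next to each other in one middle block. Within the blocks, list the vertices alternately in increasing and decreasing order.

The path edges between two consecutive blocks are nested. Assign these groups alternately to $M_1$ and $M_2$. The two blocks joined by $\sigma_k$ have opposite orientations, so its edges are nested. They also enclose the edges of $\sigma_{k+1},\dots,\sigma_d$. All these edges, together with the edges $\{v_{2d-1},v_{2d}\}$, form a third non-crossing matching $M_3$.

The graph $H$ has $N=O(n_1)$ vertices. Its independence number equals a known value in the satisfiable case and is smaller by $\Omega(N)$ otherwise. This proves Proposition 1. □
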